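\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\UF}{\mathrm{UF}_1}
\newcommand{\UFE}{\mathrm{UF}_1^{=}}
\newcommand{\SUB}{\mathrm{SUB}_{\varphi}}
\newcommand{\tp}{\mathrm{tp}}

\begin{document}

\title{A short decidability proof for the uniform\\ one-dimensional fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hella and Kuusisto proved that satisfiability and finite satisfiability are
decidable for $\UF$, the uniform one-dimensional fragment of relational
first-order logic without equality. We give a short, self-contained proof of
their theorem. From any model of a formula of length $n$, we obtain a model
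with at most $3n2^n$ elements by taking three copies of a finite set of
witnesses. A single equivalence defines all relations of the new model, and a
single induction shows that it satisfies the formula. No normal form is used.
We also adapt the argument to the fragment with equality, for which it reproves
the exponential model property established by Kiero\'nski and Kuusisto, with
the bound $2^{O(n^2)}$.
\end{abstract}

\section{Introduction}

Two-variable logic $\mathrm{FO}^2$ and the guarded fragment \cite{ABN} are among
the best understood decidable fragments of first-order logic. Mortimer
\cite{Mortimer} proved that $\mathrm{FO}^2$ has the finite model property, and
Gr\"adel, Kolaitis and Vardi \cite{GKV} showed that models of exponential size
suffice.

The \emph{uniform one-dimensional fragment} $\UF$ of Hella and Kuusisto \cite{HK}
carries equality-free $\mathrm{FO}^2$ over to relations of all arities. Roughly,
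a block of quantifiers may leave only one variable free, and the non-unary atoms
directly under a block must all have the same set of variables. The main theorem
of \cite{HK} says that satisfiability and finite satisfiability are decidable for
$\UF$. Its proof passes through a diagram normal form and a polyadic modal logic
to monadic first-order logic, where the relations are encoded by means of a
hypertorus.

Other proofs have appeared since. The simplest one known to us is due to
Kiero\'nski and Kuusisto \cite{KK}; it generalises the construction of \cite{GKV}
and also covers equality. The formula is first put into a Scott normal form. A
small model is then built in stages: tuples are allotted to the existential
requirements and given atomic diagrams, these prescriptions are shown not to
conflict, and the remaining tuples are filled in. If equality is dropped, the
special treatment of rare types disappears, but the steps just listed remain.

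Fiuk and Kiero\'nski \cite{FK}, extending \cite{Kier}, study a variant of $\UF$
with mixed quantifier blocks and a stricter uniformity condition. They also begin
with a normal form, and they find witnesses either by Hall's theorem or by a
probabilistic argument. Finally, normal forms of $\UF$-sentences are conjunctions
of sentences of Maslov's class $\overline{\mathrm{K}}$. Such conjunctions have a
decidable satisfiability problem \cite{HS} and the exponential model property
\cite{FKM}. Fiuk \cite{Fiuk} recently simplified the proof of this much more
general result by combining a Skolemisation procedure with random models.

In this paper we prove the theorem of Hella and Kuusisto by \emph{writing a small
model down directly}. Its domain is $W\times\mathbb{Z}_3$, where $W$ is a finite
subset of a given model, and its relations are defined by (\ref{eq:h}) and
(\ref{eq:R}) below. The definition treats all tuples alike, so there is no
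allotment of tuples, no conflict to exclude and no completion stage. The formula
is never rewritten, and no earlier result is invoked. The whole proof is in
Section~\ref{sec:main}. Section~\ref{sec:equality} and the appendix, which the
main theorem does not need, extend it to formulae with equality.

Several ingredients are borrowed. Classifying points by the subformulae they
satisfy is the idea of modal filtration (see \cite{BRV}). The use of three sets,
each finding its witnesses in the next, comes from \cite{GKV}; it reappears in
\cite{KK} and in the last coordinate of the hypertorus of \cite{HK}. That
uniformity lets one define a model separately on each set of points is used in
both \cite{HK} and \cite{KK}. Copying atomic facts along type-preserving maps
that need not be injective is the \emph{pull} operation of \cite{FK}, and
Jaakkola \cite{Jaak} uses indexed copies of a model in a related construction for
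polyadic modal logics. Our contribution is the rule (\ref{eq:h}), which chooses
all these maps at once and which we have not seen elsewhere.

\section{Preliminaries}

Vocabularies consist of relation symbols of positive arities. Equality is not
available before Section~\ref{sec:equality}. Formulae are built from atoms,
$\top$ and $\bot$ with $\neg$, $\wedge$ and $\exists$; the other connectives and
$\forall$ are abbreviations. The \emph{length} of a formula is the number of
symbol occurrences in it. An atom whose set of variables is exactly $V$ is a
\emph{$V$-atom}. It is \emph{unary} if $|V|=1$; thus $R(x,x,x)$ is unary.

Models $\A$ and $\B$ have the non-empty domains $A$ and $B$. An \emph{assignment}
into $A$ maps a finite set of variables to $A$. A formula $\varphi$ is
\emph{satisfied in} $\A$ if $\A,f\models\varphi$ for some assignment $f$. When
$\psi$ has at most one free variable, $\A\models\psi[a]$ means that $\psi$ holds
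in $\A$ with that variable, if there is one, interpreted by $a$. We write
$\mathbb{Z}_3$ for the integers modulo $3$.

\section{The uniform one-dimensional fragment}

The formulae of $\UF$ are generated by the following rules.
\begin{enumerate}
\item Unary atoms, $\top$ and $\bot$ are $\UF$-formulae.
\item Negations and conjunctions of $\UF$-formulae are $\UF$-formulae.
\item Let $Y=\{x,y_1,\dots,y_k\}$, where $x$ is not among $y_1,\dots,y_k$, and
let $V\subseteq Y$ with $|V|\geq 2$. If $\chi$ is a Boolean combination of
$V$-atoms and of $\UF$-formulae with free variables in $Y$, then
$\exists y_1\dots\exists y_k\,\chi$ is a $\UF$-formula.
\item If $\chi$ is a $\UF$-formula, then so is $\exists y\,\chi$.
\end{enumerate}
Rule (iii) is stated in \cite{HK} without the conditions $|V|\geq2$ and
$x\notin\{y_1,\dots,y_k\}$, but the same formulae result. Indeed, if $|V|\leq 1$,
then $\chi$ is already in $\UF$ and rule (iv) applies. If $x$ is one of the
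quantified variables, a fresh variable can take over its role, which leaves the
formula unchanged.

A formula $\psi$ formed by rule (iii) is a \emph{block}, and the $\UF$-formulae
from which $\chi$ is combined are its \emph{components}. Whenever a block $\psi$
is under discussion, $x$, $Y$, $V$ and $\chi$ have the meaning they have in rule
(iii). Note that $x$ need not belong to $V$.

\subsection{The idea behind the construction}

Suppose that each point of a set $B$ is labelled by a type realised in a model
$\A$. For every $S\subseteq B$, take a type-preserving map $h_S:B\to A$, and let
the tuples whose set of entries is exactly $S$ inherit their relations from $\A$
through $h_S$. The maps need not agree with each other: by uniformity, the
$V$-atoms of a block consult only one of them under any given assignment. So
witnesses in the new model are always sent to witnesses in $\A$.

It remains to supply enough witnesses. By one-dimensionality, the blocks that a
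point must satisfy depend only on its type. We therefore keep one representative
of each type, together with its witnesses, and place copies of this finite set on
three cyclically ordered levels. The maps $h_S$ follow one rule: \emph{a point
acts as the representative of its type in the company of a point from the next
level, and as itself otherwise.} Every point can then use the witnesses of its
representative, taken from the next level.

\section{$\UF$ has small models}\label{sec:main}

Fix a $\UF$-formula $\varphi$ of length $n$ and a model $\A$, over the vocabulary
of $\varphi$, in which $\varphi$ is satisfied. Fix also a derivation of $\varphi$
by the rules (i)--(iv). Let $\SUB$ be the set of $\UF$-formulae formed in this
derivation, different occurrences being counted separately. Then $|\SUB|\leq n$.

\subsection{Defining the model $\B$}

The \emph{type} $\tp(a)$ of $a\in A$ is the set of those $\psi\in\SUB$ with at
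most one free variable for which $\A\models\psi[a]$. Choose one
\emph{representative} of each type realised in $\A$, and let $r(a)$ be the
representative of the type of $a$.

For each representative $c$ and each block $\psi\in\tp(c)$, choose an assignment
$w_{\psi,c}:Y\to A$ such that
\[
w_{\psi,c}(x)=c\qquad\text{and}\qquad\A,w_{\psi,c}\models\chi.
\]
Let $W$ consist of the representatives and the values of these assignments. There
are at most $2^n$ representatives, and $\varphi$ has fewer than $n$ quantifiers,
so $|W|\leq n2^n$.

Let $B:=W\times\mathbb{Z}_3$. We call $i$ the \emph{level} of the point $(a,i)$,
and we label this point by $\tp(a,i):=\tp(a)$. Since $W$ contains the
representatives, the same types occur in $A$ and in $B$. For $S\subseteq B$,
define the type-preserving map $h_S:B\to A$ by
\begin{equation}\label{eq:h}
h_S(a,i):=
\begin{cases}
r(a)&\text{if $S$ contains a point of level $i+1$,}\\
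a&\text{otherwise.}
\end{cases}
\end{equation}
The model $\B$ has the domain $B$ and interprets each $m$-ary symbol $R$ by
\begin{equation}\label{eq:R}
(b_1,\dots,b_m)\in R^{\B}\ \Leftrightarrow\
\bigl(h_S(b_1),\dots,h_S(b_m)\bigr)\in R^{\A},
\end{equation}
where $S=\{b_1,\dots,b_m\}$.

\subsection{The formula $\varphi$ is satisfied in $\B$}

\begin{lemma}\label{lem:lift}
Let $b=(a,i)\in B$, and let $\psi\in\tp(b)$ be a block. There is an assignment
$s:Y\to B$ such that $s(x)=b$ and $h_{s(V)}\circ s=w_{\psi,r(a)}$.
\end{lemma}

\begin{proof}
Write $w:=w_{\psi,r(a)}$. Put $s(x):=b$, and $s(y):=(w(y),i+1)$ for
$y\in Y\setminus\{x\}$. As $|V|\geq2$, the set $s(V)$ contains a point of level
$i+1$. Hence $h_{s(V)}(s(x))=r(a)=w(x)$. It contains no point of level $i+2$.
Hence $h_{s(V)}(s(y))=w(y)$ for all $y\in Y\setminus\{x\}$.
\end{proof}

Assignments $f$ into $A$ and $g$ into $B$ \emph{match} if they have the same
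domain and $\tp(f(v))=\tp(g(v))$ for every variable $v$ in it.

\begin{lemma}\label{lem:truth}
Let $\psi\in\SUB$, and let $f$ and $g$ be matching assignments that interpret the
free variables of $\psi$. Then $\A,f\models\psi$ iff $\B,g\models\psi$.
\end{lemma}

\begin{proof}
We use induction on the derivation. The cases of $\top$, $\bot$ and rule (ii) are
immediate. Let $\psi$ be a unary atom in the variable $v$, and let $b:=g(v)$. By
(\ref{eq:R}), we have $\B,g\models\psi$ iff $\A\models\psi[h_{\{b\}}(b)]$, and
the points $h_{\{b\}}(b)$ and $f(v)$ have the same type. For rule (iv), recall
that the same types occur in $A$ and $B$. A value for $y$ on either side can thus
be matched on the other, and the induction hypothesis applies.

Let $\psi$ be a block. For every assignment $s:Y\to B$ we have
\begin{equation}\label{eq:matrix}
\B,s\models\chi\ \Leftrightarrow\ \A,\,h_{s(V)}\circ s\models\chi.
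\end{equation}
Indeed, the corresponding equivalence holds for each $V$-atom by (\ref{eq:R}). It
holds for each component by the induction hypothesis, since $h_{s(V)}\circ s$
matches $s$.

Extending $f$ and $g$ by matching values if necessary, we may assume that they
interpret $x$. Let $b:=g(x)$. No variable other than $x$ is free in $\psi$, so
$\A,f\models\psi$ iff $\psi\in\tp(b)$.

Suppose that $\B,g\models\psi$. Then $\B,s\models\chi$ for some $s:Y\to B$ with
$s(x)=b$. By (\ref{eq:matrix}), we get $\A\models\psi[h_{s(V)}(b)]$. As
$h_{s(V)}$ preserves types, $\psi\in\tp(b)$.

Conversely, suppose that $\psi\in\tp(b)$, and take $s$ from
Lemma~\ref{lem:lift}. The right-hand side of (\ref{eq:matrix}) then holds. Hence
$\B,s\models\chi$, and since $s(x)=b$, we get $\B,g\models\psi$.
\end{proof}

\begin{theorem}\label{thm:main}
Every satisfiable $\UF$-formula of length $n$ is satisfied in a model with at
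most $3n2^n$ elements. Consequently, satisfiability and finite satisfiability
coincide for $\UF$ and are decidable, in fact in $\mathrm{NEXPTIME}$.
\end{theorem}

\begin{proof}
Take $f$ with $\A,f\models\varphi$ and any $g$ that matches it. By
Lemma~\ref{lem:truth}, we have $\B,g\models\varphi$, and $|B|=3|W|\leq3n2^n$. To
decide either problem, guess a model of at most this size together with an
assignment, and evaluate $\varphi$. The number of relation symbols, their arities
and the number of variables are at most $n$, so this takes time $2^{O(n^2)}$.
\end{proof}

\section{Adding equality}\label{sec:equality}

Let $\UFE$ be obtained by admitting all atoms $x=y$ in rule (i). Equalities are
thus exempt from the uniformity condition, and $\UFE$ includes all formulae of
the logic studied in \cite{KK}. Since $\UFE$ can count, points of rare types must
not be duplicated, and the maps used in (\ref{eq:R}) must be injective on $S$.
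With these changes and a finer choice of representatives, the rule (\ref{eq:h})
still works. It yields the exponential model property of Kiero\'nski and
Kuusisto, although with a larger bound than theirs, which is $8n^32^n$ for
normal form sentences of length $n$.

\begin{theorem}\label{thm:equality}
Every satisfiable $\UFE$-formula of length $n$ is satisfied in a model with
$2^{O(n^2)}$ elements.
\end{theorem}

The proof is given in Appendix~\ref{app:equality}.

\section{Conclusion}

We have derived the decidability of $\UF$ from an explicit model on three copies
of a set of witnesses. The proof displays the role of each restriction on the
syntax. Uniformity gives the equivalence (\ref{eq:matrix}), because one map
$h_{s(V)}$ serves all the $V$-atoms of a block. One-dimensionality makes the
truth of a block depend on the type of a single point, so that only the
representatives need witnesses. Neither restriction can simply be dropped, as the
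undecidability results of \cite{HK} show.

\appendix

\section{Proof for Section \ref{sec:equality}}\label{app:equality}

\noindent\textbf{Proof of Theorem \ref{thm:equality}.}
Let $\varphi\in\UFE$ have length $n$ and be satisfied in $\A$. Define $\SUB$ and
types as in Section~\ref{sec:main}. Following \cite{KK}, call $a\in A$ a
\emph{king} if fewer than $n$ points have its type. The \emph{colour} of a king
is the king itself, and the colour of any other point is its type. Colours
determine types, and there are at most $n2^n$ of them. In this appendix, two
assignments with the same domain \emph{match} if they give each variable values
of the same colour and satisfy the same equalities between variables.

\medskip\noindent\emph{The domain.}
Choose $w_{\psi,a}$ as before, but now for every $a\in A$ and every block
$\psi\in\tp(a)$. Let $a\approx a'$ if $a$ and $a'$ have the same colour and
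$w_{\psi,a}$ matches $w_{\psi,a'}$ for every block $\psi\in\tp(a)$. To specify
the $\approx$-class of $a$, it suffices to give the colour of $a$ and, for each
quantified variable $y$ of each such block, the colour of $w_{\psi,a}(y)$ and the
first variable of $Y$ with the same value. So there are at most $(n^22^n)^n$
classes. Choose a representative of each class, and let $r(a)$ represent the
class of $a$. Then $r$ preserves colours and fixes the kings.

Let $W$ consist of the representatives $c$, the values of their assignments
$w_{\psi,c}$, and $n$ points of each colour that is not the colour of a king.
Obtain $B$ from $W\times\mathbb{Z}_3$ by identifying the three copies of each
king. Thus $|B|=2^{O(n^2)}$. A point $(a,i)$ inherits the colour and the type of
$a$. It has level $i$ if $a$ is not a king; kings have no level.

In both $A$ and $B$, the colour of a king occurs exactly once and every other
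colour occurs at least $n$ times. This has the following consequence.
\begin{itemize}
\item[(E)] Matching assignments into $A$ and $B$ on fewer than $n$ variables can
be extended to matching assignments on one more variable, whose value may be
prescribed on either one of the two sides.
\end{itemize}
Indeed, we answer a value already in use by its partner, and a new value by an
unused point of the same colour.

\medskip\noindent\emph{The relations.}
Define $h_S$ by (\ref{eq:h}); this is unambiguous on kings, since $r$ fixes them.
For $|S|\leq n$, let $e_S:S\to A$ be the restriction of $h_S$ to $S$ if that
restriction is injective, and any colour-preserving injection otherwise. Define
$\B$ by (\ref{eq:R}) with $e_S$ in place of $h_S$.

\medskip\noindent\emph{The induction.}
By (E), it suffices to prove Lemma~\ref{lem:truth} for the new model and the new
notion of matching. Equalities are preserved by the definition of matching. The
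other formulae of rule (i), and rule (ii), are treated as before. For rule (iv),
restrict the assignments to the free variables of $\exists y\,\chi$ and use (E).

For a block $\psi$ and a point $b\in B$, we must show that $\B\models\psi[b]$ iff
$\psi\in\tp(b)$. The definition of $\B$ and the induction hypothesis give the
following form of (\ref{eq:matrix}).
\begin{itemize}
\item[($*$)] If $t:Y\to A$ matches $s:Y\to B$, and $t(v)=e_{s(V)}(s(v))$ for all
$v\in V$, then $\A,t\models\chi$ iff $\B,s\models\chi$.
\end{itemize}

Suppose that $\B,s\models\chi$, where $s:Y\to B$ and $s(x)=b$. Define
$t(v):=e_{s(V)}(s(v))$ for $v\in V$. As $|Y|\leq n$, we can use (E) to extend $t$
to an assignment on $Y$ that matches $s$. By ($*$), we get
$\psi\in\tp(t(x))=\tp(b)$.

Conversely, let $b=(a,i)$ and $\psi\in\tp(b)$. Put $c:=r(a)$ and $w:=w_{\psi,c}$.
For $v\in Y$, define
\[
s(v):=
\begin{cases}
b&\text{if }w(v)=c,\\
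(w(v),i+1)&\text{otherwise.}
\end{cases}
\]
Then $s(x)=b$. The assignments $s$ and $w$ match, because $(d,i+1)=b$ is possible
only if $d=a$ is a king, in which case $d=c$. The set $S:=s(V)$ has no point of
level $i+2$. We distinguish two cases.
\begin{itemize}
\item If $S$ has a point of level $i+1$, then $h_S\circ s=w$ by (\ref{eq:h}). Put
$t:=w$.
\item Otherwise $h_S(b)=a$, and for each $v\in V$ the point $w(v)$ is $c$ or a
king. Put $t:=w_{\psi,a}$, which matches $w$ because $a\approx c$. If
$w(v)=c=w(x)$, then $t(v)=t(x)=a$. If $w(v)$ is a king, then $t(v)$ is the same
king.
\end{itemize}
In both cases $\A,t\models\chi$, the assignment $t$ matches $s$, and
$t(v)=h_S(s(v))$ for all $v\in V$. The last two facts show that $h_S$ is
injective on $S$, so it agrees there with $e_S$. By ($*$), we get
$\B,s\models\chi$, and hence $\B\models\psi[b]$.
\qed

\end{document}
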